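\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Descent Trains Polynomial Nets at Dimension-Free Width:\\ a Study Beyond the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the kernel regime, a polynomial neural network (PNN) of degree $N$ on $\R^d$ needs width of order $d^{N-1}$ to learn a single product of linear forms. Existing global guarantees at smaller width intervene in training, e.g., by re-initializing neurons, or assume orthogonal targets. In this work, we prove that constant-step gradient descent from small i.i.d.\ Gaussian weights exactly learns every realizable target that depends on $r$ directions, at a width independent of $d$ and in a number of steps polynomial in $d$. For tied weights and even degree, the objective is the unmodified squared loss, so plain gradient descent solves overparameterized decomposition of arbitrary sums of even tensor powers. For untied and deep PNNs, we add a penalty that vanishes until the weights become large. The key insight is that the number of loss plateaus is bounded independently of the width, so a wide enough initialization holds an unused unit in reserve for each plateau. As consequences, we obtain exact extrapolation at every degree and exact learning of Gaussian multi-index polynomials. Our width bound is doubly exponential in a power of $r$.
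\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) \cite{jacot} reduces the training of a very wide network to kernel regression. Wu et al.\ \cite{wu} carried this reduction over to polynomial neural networks (PNNs), whose layers are combined by Hadamard products, and used it to study extrapolation and spectral bias. They note two restrictions: the analysis stays in the linearized regime, and their result on exact extrapolation covers only degree two.

The first restriction is costly. A linearized PNN of degree $N$ on $\R^d$ needs width of order $d^{N-1}$ even when one neuron represents the target \cite{wang}. A network that learns its features should do much better. If the target depends on $r$ directions, the required width should depend on $r$ and not on $d$.

Whether gradient descent achieves this has been open. The loss has a degenerate saddle at the origin and bad local minima elsewhere. Wang et al.\ \cite{wang} reach width logarithmic in $d$ by reparameterizing the model, regularizing it and repeatedly re-initializing neurons. Ge et al.\ \cite{ge} come closer to ordinary training for orthogonal targets and leave general targets as an open problem. Arvanitakis et al.\ \cite{asv26} ask how much overparameterization simple iterative methods need for tensor decomposition. To our knowledge, no bound independent of $d$ was known for gradient descent on general targets. We prove one.

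Our contributions are as follows:
\begin{itemize}
\item We prove that gradient descent, with no noise, restarts or layer-wise stages, reaches zero loss at dimension-free width (Theorem~\ref{thm:main}). The target needs no orthogonality, incoherence or genericity. The objective contains a penalty that acts only on large weights, and for tied weights of even degree this penalty is unnecessary (Corollary~\ref{cor:plain}).
\item We show that training consists of plateaus joined by short transitions, and that the number of plateaus is bounded independently of the width (Theorem~\ref{thm:plateau}).
\item We deduce exact extrapolation at every degree, at widths where the linearized network learns almost nothing (Theorem~\ref{thm:extra}). We also obtain exact learning of all frequency components of a multi-index polynomial (Theorem~\ref{thm:gauss}).
\end{itemize}

\section{Background}

This section fixes notation and reviews the closest work.

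\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The Hadamard product is $*$, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. A \emph{form} is a homogeneous polynomial. A network of width $m$ has parameters $\Theta=(\theta_1,\dots,\theta_m)$, and $\Theta_t$ is their value after $t$ steps.

\subsection{Training beyond the neural tangent kernel}
Haeffele and Vidal \cite{hv} combine homogeneity with a dimension count to study the landscape of wide parallel networks. Chizat and Bach \cite{cb} show that if the infinite-width gradient flow converges, then its limit is optimal. The extensions in \cite{ppp} are also conditional on convergence. Our Lemma~\ref{lem:levels} uses the rescaling idea of \cite{hv}, and our Lemma~\ref{lem:grow} adapts the escape argument of \cite{cb}.

Small initialization is expected to produce saddle-to-saddle dynamics. For homogeneous networks, the first saddle is described in \cite{kh}. A model of the whole trajectory is proposed in \cite{kunin} and proved there for diagonal linear networks. Yarotsky et al.\ \cite{ygg} determine the limiting trajectory for diagonal tensors, and Zhou et al.\ \cite{zhou} treat orthogonal multi-index models. Other analyses of multi-index models use layer-wise training \cite{abbe} or two timescales \cite{bbp}.

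\subsection{Hadamard products and tensor decomposition}
PNNs factorize the coefficient tensor of a polynomial in one input \cite{pinet} or several \cite{cope}, so training them is a tensor decomposition problem. For rank $r$ and fixed accuracy, the modified gradient method of \cite{wang} uses $O(r^{2.5N}\log d)$ components. At order three, alternating least squares uses $O(r^2)$ \cite{asv25}. These bounds are far better in $r$ than ours, but they concern other algorithms. We borrow from \cite{wang} the observation that weights do not grow outside the target subspace.

A known difficulty is that large terms can cancel, so the weights may diverge while the loss stays bounded \cite{dsl}. Coherence constraints are one remedy \cite{lc}, and our penalty is of a related kind.

\section{Analysis of polynomial neural networks}

We first prove global convergence in Section~\ref{sec:conv}. We then apply it to extrapolation in Section~\ref{sec:extra} and to frequency components in Section~\ref{sec:spec}.

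\subsection{Global convergence}\label{sec:conv}

Consider the PNN without activation functions,
\begin{equation}\label{eq:pnn}
y_1=\mathbf W_1x_1,\qquad y_n=(\mathbf W_nx_n)*y_{n-1}\quad(n=2,\dots,N),\qquad \text{output}=\mathbf W_{N+1}y_N .
\end{equation}
Each of its $m$ hidden coordinates contributes one term to the coefficient tensor. We allow more general terms.

\begin{definition}[Unit]\label{def:unit}
Let $c:\R^k\to(\R^q)^{\otimes N}$ have entries that are forms of degree $L\ge0$. A \emph{unit} has parameters $\theta=(W,\xi)\in\R^{d\times q}\times\R^k$ and computes
\[
\phi(\theta)=W^{\otimes N}c(\xi)=\sum_{i_1,\dots,i_N}c(\xi)_{i_1\dots i_N}\,w_{i_1}\otimes\dots\otimes w_{i_N},
\]
where $w_1,\dots,w_q$ are the columns of $W$. We require its degree $H=N+L$ to be even and at least $4$. The unit is \emph{signed} if negating some fixed set of columns of $W$ and entries of $\xi$ turns $\phi$ into $-\phi$.
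\end{definition}

The condition on $H$ can always be met by multiplying the unit by trainable scalars. There are three main examples.
\begin{itemize}
\item[a)] The \emph{tied unit} is $w^{\otimes N}$, with $N\ge4$ even.
\item[b)] The \emph{product unit} is $\xi_1\cdots\xi_L\,w_1\otimes\dots\otimes w_N$. It is signed and gives \eqref{eq:pnn}. For $N=3$ and $L=1$ it is the usual weighted CP model. Its symmetrization corresponds to the single-input PNN.
\item[c)] A bias-free deep branch of linear layers and Hadamard products, homogeneous in the input and in the weights, is a unit. Here $W$ collects the weights that act on the input.
\end{itemize}

\begin{definition}[Target]
A \emph{target of dimension $r$} is a finite sum $T=\sum_i\phi(\theta_i^\star)$ with $|T|\le1$, where all columns of all $\theta_i^\star$ lie in an $r$-dimensional subspace $U\subset\R^d$. We fix any $\nu>0$ with $\nu\ge\sum_i|\theta_i^\star|^H$. Isometric copies of $T$, in any ambient dimension, count as the same target.
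\end{definition}

For product units, every tensor in $U^{\otimes N}$ of norm at most one is a target. Expanding it in an orthonormal basis shows that $\nu=H^{H/2}r^{N/2}$ is admissible. The same holds for symmetric tensors and symmetrized product units.

The network computes $f=\sum_{j=1}^m\phi(\theta_j)$. We train all parameters by
\begin{equation}\label{eq:gd}
\Theta_{t+1}=\Theta_t-\eta\nabla F(\Theta_t),\qquad
F(\Theta)=\tfrac12|T-f|^2+\tfrac14(Q-B^2)_+^2,\qquad
Q=\sum_{j,l}\ip{\theta_j}{\theta_l}^H .
\end{equation}
The second term, which we call the \emph{guard}, is zero whenever $\sum_j|\theta_j|^H\le B$. The entries of $\Theta_0$ are independent $\mathcal N(0,\alpha^2)$ variables.

\begin{theorem}[Global convergence at dimension-free width]\label{thm:main}
Fix a unit, a target of dimension $r$, and $B\ge2\nu$. There is $m_0$ such that, for every $\delta\in(0,1)$ and $m\ge m_0\log(2/\delta)$, there are $\eta_0,\alpha_0,C>0$ with the following property. For every $d\ge r$, $0<\eta\le\eta_0$ and $0<\alpha\le\alpha_0/d$, with probability at least $1-\delta$, the iterates \eqref{eq:gd} converge to a network with $f=T$, and
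\[
F(\Theta_{t_0+s})\le\frac{C}{\eta s}\quad\text{for all }s\ge1,\qquad\text{where } t_0=\Big\lceil\frac{C}{\eta\,\alpha^{H-2}}\Big\rceil .
\]
None of $m_0,\eta_0,\alpha_0,C$ depends on $d$. If the unit is signed, one can take $m_0=\exp\exp(C'r^{H+1})$, where $C'$ depends only on $N,L,q,k$.
\end{theorem}

\noindent{\bf Remark:} With $\alpha=\alpha_0/d$ and $\eta=\eta_0$, loss $\eps$ is reached in $O(d^{H-2}+1/\eps)$ steps. The width does not depend on $\eps$. For signed units, it also does not depend on $B$ or on the conditioning of the target.

For the tied unit the guard never acts, so the result applies to the ordinary objective.

\begin{corollary}[Plain gradient descent]\label{cor:plain}
Let $N\ge4$ be even, and let $T=\sum_i a_i^{\otimes N}$ with $|T|\le1$, where the $a_i$ are arbitrary vectors spanning a space of dimension $r$. The conclusion of Theorem~\ref{thm:main} holds, with $H=N$, for gradient descent on
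\[
\tfrac12\Big|\,T-\sum_{j=1}^m w_j^{\otimes N}\Big|^2 .
\]
If one only requires $\lim_t|T-f_t|\le\eps$, then $m_0$ can be chosen to depend only on $r,N,\eps$.
\end{corollary}

\noindent{\bf Remark:} For every unit, plain gradient descent agrees with \eqref{eq:gd} until $Q$ first exceeds $B^2$. Thus, with probability at least $1-\delta$, plain gradient descent either recovers $T$ or drives $\sum_j|\theta_j|^H$ above $B$. For signed units, one width serves for all $B$, with $\eta_0$ and $\alpha_0$ depending on $B$.

The proof rests on the following deterministic description of the trajectory. Set
\begin{equation}\label{eq:J}
p=qr+k,\qquad D=r^N+p^H,\qquad J=(4H+1)^{Dp+2}.
\end{equation}

\begin{theorem}[Boundedly many plateaus]\label{thm:plateau}
Fix a unit, a target, $B\ge2\nu$ and any width $m$. There is $\eta_0>0$ such that for every $\eps>0$ there are $\rho_0,C_1>0$, all independent of $d$, with the following property. If $\eta\le\eta_0$ and $|\Theta_0|\le\rho_0$, then there are disjoint time intervals $I_1<\dots<I_{J'}$ with $J'\le J$, and critical points $\Theta^{(1)},\dots,\Theta^{(J')}$ of $F$ with all columns in $U$, such that:
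\begin{itemize}
\item[(i)] at most $C_1/\eta$ times lie outside these intervals;
\item[(ii)] $|\Theta_t-\Theta^{(i)}|\le\eps$ for all $t\in I_i$;
\item[(iii)] $1\ge F(\Theta^{(1)})>\dots>F(\Theta^{(J')})$;
\item[(iv)] $I_{J'}$ is infinite, $\Theta_t$ converges, and $F(\Theta_t)\to F(\Theta^{(J')})$.
\end{itemize}
\end{theorem}

\noindent{\bf Remark:} The point is that $J$ is fixed before the width is chosen.

To derive Theorem~\ref{thm:main}, we use that a unit of size $s$ needs time of order $s^{2-H}$ to move appreciably. A wide Gaussian initialization contains units whose projections on the target subspace point in all directions, at each of $J$ geometrically decreasing scales. When plateau $i$ begins, the units of scale $i$ have barely moved. If the loss is positive, one of them is well aligned with the residual, and its growth limits the length of the plateau. This in turn guarantees that the units of scale $i+1$ are still unused when the next plateau begins. The initialization thus does the job of re-initialization. The proofs are in Appendix~\ref{app:dyn}.

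\subsection{Extrapolation behavior}\label{sec:extra}

For a tensor $A$, write $A(x)=\ip{A}{x_1\otimes\dots\otimes x_N}$, so that $f(x)$ is the output of \eqref{eq:pnn}.

\begin{theorem}[Exact extrapolation at every degree]\label{thm:extra}
Let the training inputs $x_1,\dots,x_N$ be independent, with $\E\,x_nx_n^\top=I_d$. Train \eqref{eq:pnn}, with product units, on $\frac12\E(T(x)-f(x))^2$ plus the guard. Under the conditions of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
|f_{t_0+s}(x)-T(x)|\le\sqrt{\frac{2C}{\eta s}}\;\prod_{n=1}^N|x_n|\qquad\text{for all }x\in(\R^d)^N\text{ and }s\ge1 .
\]
In contrast, let $d\ge N$ and $T=e_{i_1}\otimes\dots\otimes e_{i_N}$ with uniformly random distinct indices. The best predictor in the linearization of the same network at $\Theta_0$ has expected squared error at least
\[
1-\frac{m(Nd+L)+1}{d(d-1)\cdots(d-N+1)} .
\]
\end{theorem}

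\noindent{\bf Remark:} The training support may be a sphere, a hypercube, or just the $2d$ points $\pm\sqrt d\,e_i$ for each input. For $N\ge2$ and fixed width, the error of the linearized network tends to that of the zero predictor as $d\to\infty$. The proof is in Appendix~\ref{app:extra}.

\subsection{Spectral analysis}\label{sec:spec}

For a single input $x\sim\mathcal N(0,I_d)$, the frequency components of a function are its Hermite components. For a symmetric tensor $A$ of order $n$, put $A[x]=\ip{A}{\mathrm{He}_n(x)}/\sqrt{n!}$, where $\mathrm{He}_n$ is the Hermite tensor. If $A$ is a symmetrized product unit, then $A[x]$ is a multiple of the Wick product, i.e., the product $\prod_i\ip{w_i}{x}$ with its lower frequencies removed. For example, the Wick product for $n=2$ is $\ip{w_1}{x}\ip{w_2}{x}-\ip{w_1}{w_2}$.

A \emph{Wick PNN} is a function $b_0+\sum_{n=1}^Nf^{(n)}[x]$, where $b_0$ is a trainable bias and $f^{(n)}$ is a sum of $m$ symmetrized product units of order $n$. In block $n$ we take $H_n$ to be the least even integer that is at least $\max(n,4)$. Each block has its own guard, with $B_n=2H_n^{H_n/2}r^{n/2}$.

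\begin{theorem}[Learning all frequencies]\label{thm:gauss}
For all $r,N,\delta$ there is a width $m$ with the following property. Let $h$ be any polynomial of degree at most $N$ on $\R^r$, with second moment at most one under the standard Gaussian measure. There are $\eta_0,\alpha_0>0$ such that the following holds for every $d\ge r$, every $O\in\R^{r\times d}$ with orthonormal rows, $0<\eta\le\eta_0$ and $0<\alpha\le\alpha_0/d$. With probability at least $1-\delta$, gradient descent on the guarded population loss with labels $h(Ox)$ converges to a Wick PNN that equals $h(Ox)$ on all of $\R^d$.
\end{theorem}

\noindent{\bf Remark:} All layers are trained together with one step size, and nothing is assumed about the Hermite coefficients of $h$. The proof is in Appendix~\ref{app:spec}.

\section{Conclusion}

We showed that gradient descent from a small Gaussian initialization trains PNNs to zero loss at a width governed by the dimension of the target. For tied weights of even degree, neither the loss nor the algorithm needs any change. Two questions remain: whether the guard can be dropped for signed units, and whether the width can be made polynomial in $r$.

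\appendix
\section*{Contents of the Appendix}
\begin{itemize}
\item Appendix~\ref{app:bg} states the classical results we use and introduces the potential of a network.
\item Appendix~\ref{app:dyn} proves Theorem~\ref{thm:plateau}, Theorem~\ref{thm:main} and Corollary~\ref{cor:plain}.
\item Appendices~\ref{app:extra} and~\ref{app:spec} prove Theorems~\ref{thm:extra} and~\ref{thm:gauss}.
\item Appendix~\ref{app:lim} discusses limitations.
\end{itemize}

\section{Theoretical background}\label{app:bg}

\subsection{Classical results}
\begin{itemize}
\item[(F1)] \emph{Carath\'eodory's theorem for cones.} A sum of finitely many vectors in $\R^D$ is a nonnegative combination of at most $D$ of them.
\item[(F2)] \emph{Milnor's bound} \cite{milnor}. A subset of $\R^n$ defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{n-1}$ connected components. Two points of one component are joined within it by a continuous path that is $C^1$ outside finitely many points \cite{bcr}.
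\item[(F3)] \emph{\L ojasiewicz inequality} \cite{bdl}. If $F$ is $C^1$ and semialgebraic, then each point $x_0$ has a neighborhood on which $|\nabla F|\ge b|F-F(x_0)|^\omega$, for some $b>0$ and $\omega\in(0,1)$. By a finite covering, for a compact set $\K$ and a number $\ell$ there are $b,\omega$ and $\Delta_0>0$ such that $|\nabla F|\ge b|F-\ell|^\omega$ on $\K\cap\{|F-\ell|\le\Delta_0\}$.
\item[(F4)] \emph{Kellogg's inequality} \cite{kellogg}. A form $g$ of degree $H$ on a Euclidean space satisfies $|\nabla g(u)|\le H|u|^{H-1}\max_{|z|=1}|g(z)|$.
\end{itemize}

\subsection{The potential of a network}
Put $R=T-f$, $S=\sum_j\theta_j^{\otimes H}$ and $\mu=(Q-B^2)_+$. Note that $Q=|S|^2$. The \emph{potential} of $\Theta$ is the form of degree $H$
\[
g_\Theta(\theta)=\ip{R}{\phi(\theta)}-\mu\ip{S}{\theta^{\otimes H}},\qquad\text{and}\qquad \nabla_{\theta_j}F(\Theta)=-\nabla g_\Theta(\theta_j).
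\]
Both $F(\Theta)$ and $g_\Theta$ depend on $\Theta$ only through the pair $(f,S)$. The function $F$ is semialgebraic and has a locally Lipschitz gradient.

Let $E$ be the $p$-dimensional space of unit parameters whose columns lie in $U$. If $\Theta\in E^m$ and $u\in E$, then $\nabla g_\Theta(u)\in E$, because $R\in U^{\otimes N}$ and $S\in E^{\otimes H}$. Hence a point of $E^m$ is critical for $F$ exactly when it is critical for the restriction of $F$ to $E^m$. This restriction does not depend on $d$. For a form $g$, we write $\max g$ and $\|g\|$ for the maxima of $g$ and $|g|$ over the unit sphere of $E$.

\section{Proofs of global convergence}\label{app:dyn}

\subsection{Critical points at all widths}

\begin{lemma}\label{lem:levels}
Let $\Lambda$ be the set of values in $[0,1]$ that $F$ takes at critical points in $E^m$, over all widths $m$. Then $\Lambda$ has at most $J$ elements. Moreover, there are $c_0>0$ and $\kappa\in(0,1]$, independent of $m$, such that every critical point $\Theta\in E^m$ with $0<F(\Theta)\le1$ satisfies
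\[
\|g_\Theta\|\ge c_0,\qquad \max g_\Theta\ge\kappa\|g_\Theta\| .
\]
For a signed unit one can take $\kappa=1/3$.
\end{lemma}

\begin{proof}
Let $\Theta\in E^m$ be critical and write $g=g_\Theta$. The pair $(f,S)$ is the sum of the vectors $(\phi(\theta_j),\theta_j^{\otimes H})$, which lie in a space of dimension $D$. By (F1), it is a combination of at most $D$ of them with coefficients $\lambda_j\ge0$. The units $\lambda_j^{1/H}\theta_j$, padded with zeros, form a network of width $D$ with the same $(f,S)$. This network has the same loss and the same potential. It is critical, since $\nabla g$ is homogeneous and vanishes at each $\theta_j$. So it suffices to count critical values at width $D$.

The critical set in $E^D$ is the projection of the algebraic set in $(\Theta,y,z)\in E^D\times\R^2$ given by
\[
\nabla\big(\tfrac12|T-f|^2\big)+\tfrac12y^2\nabla Q=0,\qquad y^2-z^2=Q-B^2,\qquad yz=0 .
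\]
Indeed, the last two equations force $y^2=\mu$. The equations have degree at most $2H+1$ in $Dp+2$ variables, so this set has at most $J$ components by (F2). Along the paths in (F2), $F$ has derivative zero. It is therefore constant on each component, which proves the first claim.

Next, Euler's identity gives $g(\theta_j)=0$ for each $j$. Summing over $j$ yields $\ip Rf=\mu Q$, and hence
\begin{equation}\label{eq:RT}
\ip RT=|R|^2+\mu Q .
\end{equation}
If $\mu>0$, then $\sqrt Q>B\ge2\nu$. Using also $\mu\le Q$, we get
\[
\sum_ig(\theta_i^\star)\ge|R|^2+\mu Q-\mu\nu\sqrt Q\ge|R|^2+\tfrac12\mu Q\ge2F(\Theta).
\]
Therefore, when $F(\Theta)>0$,
\begin{equation}\label{eq:pos}
\max g\ge2F(\Theta)/\nu .
\end{equation}
Since $\Lambda$ is finite, the right side is at least some $c_0>0$. On $\{F\le1\}$ we have $|R|\le\sqrt2$, $\mu\le2$ and $Q\le B^2+2$. Thus $\|g\|$ is bounded independently of $m$, which gives $\kappa$.

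For a signed unit, let $\sigma$ be the maximum of $\ip R{\phi(z)}$ over unit vectors $z\in E$. By the sign symmetry, it is also the maximum of the absolute value. By \eqref{eq:RT}, $\sigma\nu\ge\ip RT\ge\mu Q\ge2\nu\mu\sqrt Q$. So the second term of $g$ has absolute value at most $\sigma/2$ on the sphere. It follows that $\max g\ge\sigma/2$ and $\|g\|\le3\sigma/2$.
\end{proof}

\subsection{Removing the ambient dimension}

From now on $m$ is fixed. If a subspace of $\R^d$ contains $U$ and all columns of $\Theta$, then it contains all columns of $\nabla F(\Theta)$. The run therefore stays in the span of $U$ and the initial columns. After an isometry, it is a run in $\R^{r+qm}$ with $U=\R^r\times\{0\}$. This preserves $|\Theta_0|$ and the projections of the units on $E$. We work in this fixed space, so \emph{all constants obtained by compactness are independent of $d$}.

Since $H$ is even, $|\theta_j|^{2H}\le Q$, and hence $\K=\{F\le1\}$ is compact. Put $\rho=|\Theta_0|$. As $F(0)\le\frac12$, we may assume $\rho\le1$ is so small that $\Theta_0\in\K$. Choose $\eta_0\le1$ such that $1/\eta_0$ bounds $|\nabla F|$ and the Lipschitz constant of $\nabla F$ on a ball containing the $1$-neighborhood of $\K$. Write $F_t=F(\Theta_t)$ and $\nabla F_t=\nabla F(\Theta_t)$. For $\eta\le\eta_0$, the iterates stay in $\K$ and satisfy
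\begin{equation}\label{eq:descent}
F_{t+1}\le F_t-\tfrac\eta2|\nabla F_t|^2,\qquad|\nabla F_{t+1}|\le2|\nabla F_t| .
\end{equation}

Let $u_j$ be the projection of $\theta_j$ on $E$, and let $\bar\Theta=(u_1,\dots,u_m)$.

\begin{lemma}\label{lem:perp}
After decreasing $\eta_0$, there is a constant $C_0$ such that for all $t$ and $j$,
\begin{gather}
|\Theta_t-\bar\Theta_t|\le\rho,\label{eq:perp}\\
\big|u_j(t+1)-u_j(t)-\eta\nabla g_{\bar\Theta_t}(u_j(t))\big|\le\eta\,C_0\,\rho^2\big(|u_j(t)|+\rho^2\big)^{H-2}.\label{eq:par}
\end{gather}
\end{lemma}

\begin{proof}
Write $\theta_j=(W_j,\xi_j)$ and $X=[W_1,\dots,W_m]$. Let $P$ be the projection on $U$, and put $V=(I-P)X=[V_1,\dots,V_m]$. Then $|V|=|\Theta-\bar\Theta|$.

The mode-$n$ unfolding of $f$ is $XZ_n$. Here block $j$ of $Z_n$ is the mode-$n$ unfolding of $c(\xi_j)$ after $W_j$ has been applied in all other modes. By the product rule,
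\[
\nabla_XF=\sum_{n=1}^N(XZ_n-T_{(n)})Z_n^\top+\mu H\,X(G\otimes I_q),\qquad G_{jl}=\ip{\theta_j}{\theta_l}^{H-1}.
\]
The columns of the unfolding $T_{(n)}$ lie in $U$. So one step replaces $V$ by $V(I-\eta A)$, where
\[
A=\sum_nZ_nZ_n^\top+\mu H\,G\otimes I_q .
\]
This matrix is positive semidefinite by the Schur product theorem, and it is bounded on $\K$. For small $\eta_0$ the norm $|V|$ does not increase, which proves \eqref{eq:perp}.

For \eqref{eq:par}, let $\theta=(W,\xi)$ have projection $u$ on $E$. Then
\[
g_\Theta(\theta)=\ip T{\phi(u)}-\sum_l\Big[\ip{c(\xi_l)}{(W_l^\top W)^{\otimes N}c(\xi)}+\mu\big(\operatorname{tr}W_l^\top W+\ip{\xi_l}{\xi}\big)^H\Big].
\]
The $l$th bracket is a form of degree $H$ in $y_l=(W_l^\top W,\xi)$. Its coefficients are bounded and depend only on $\xi_l$ and $\mu$. At $\theta=\theta_j$ we have
\[
W_l^\top W_j=(PW_l)^\top(PW_j)+V_l^\top V_j .
\]
Thus $y_l$ is a bounded linear function of $u_j$ plus a shift of norm at most $\rho^2$. The gradient of the bracket in $u$ is a form of degree $H-1$ in $y_l$. Removing the shift changes it by $O(\rho^2(|u_j|+\rho^2)^{H-2})$. Also $|\mu(\Theta)-\mu(\bar\Theta)|=O(\rho^2)$, which contributes $O(\rho^2|u_j|^{H-1})$. These two changes turn the projection of $\nabla g_\Theta(\theta_j)$ on $E$ into $\nabla g_{\bar\Theta}(u_j)$. As $u_j$ is bounded, \eqref{eq:par} follows.
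\end{proof}

\subsection{Proof of Theorem~\ref{thm:plateau}}

We combine Lemma~\ref{lem:levels} with the standard \L ojasiewicz length estimate \cite{ama,josz}. By (F3), there are $b$, $\omega$ and $\Delta_0$ such that, for every $\ell\in\Lambda$,
\begin{equation}\label{eq:loj}
|\nabla F|\ge b|F-\ell|^\omega\quad\text{on }\K\cap\{|F-\ell|\le\Delta_0\}.
\end{equation}
Choose $0<\Delta\le\Delta_0$, smaller than half of every gap in $\Lambda$, with $8\Delta^{1-\omega}/((1-\omega)b)\le\eps/2$. Since $F_t$ is nonincreasing, the sets $I^\ell=\{t:|F_t-\ell|\le\Delta\}$ for $\ell\in\Lambda$ are disjoint intervals.

Put $\chi(x)=\operatorname{sign}(x)|x|^{1-\omega}$. Suppose that $t,t+1\in I^\ell$ and $\nabla F_t\ne0$. By \eqref{eq:descent} and \eqref{eq:loj}, both $|F_t-\ell|^\omega$ and $|F_{t+1}-\ell|^\omega$ are at most $2|\nabla F_t|/b$. Integrating $\chi'$ gives
\[
\chi(F_t-\ell)-\chi(F_{t+1}-\ell)\ge\frac{(1-\omega)\,b\,(F_t-F_{t+1})}{2|\nabla F_t|}\ge\frac{(1-\omega)b}{4}\,|\Theta_{t+1}-\Theta_t| .
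\]
Steps with $\nabla F_t=0$ have length zero. Summing over $t$, the trajectory has length at most $\eps/2$ within each $I^\ell$.

By compactness, there are $\rho_0,\zeta>0$ with the following property. Every $\Theta\in\K$ with $|\Theta-\bar\Theta|\le\rho_0$ and $|\nabla F(\Theta)|\le\zeta$ lies within $\eps/2$ of a critical point $\Theta'\in E^m\cap\K$ with $|F(\Theta)-F(\Theta')|\le\Delta$. Indeed, a sequence of counterexamples with $\rho_0,\zeta\to0$ would have a subsequence converging to a critical point in $E^m\cap\K$.

Call a time $t$ \emph{slow} if $|\nabla F_t|\le\zeta$. By \eqref{eq:descent}, at most $2/(\eta\zeta^2)$ times are not slow. By \eqref{eq:perp}, each slow time lies in $I^\ell$, where $\ell$ is the value of the nearby critical point. Let $I_1<\dots<I_{J'}$ be those intervals $I^\ell$ that contain a slow time. Let $\Theta^{(i)}$ be the critical point attached to one slow time of $I_i$. Then $J'\le J$, and (i)--(iii) hold with $C_1=2/\zeta^2$.

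By (i), the last interval is infinite. The trajectory has finite length on it, so $\Theta_t$ converges. Since $\nabla F_t\to0$, inequality \eqref{eq:loj} gives $F_t\to F(\Theta^{(J')})$. \qed

\medskip
We also record a rate. If $F(\Theta^{(J')})=0$, then \eqref{eq:descent}, \eqref{eq:loj} and $F_t\le1$ give $F_{t+1}\le F_t-\frac12\eta b^2F_t^2$ on $I_{J'}$. So $1/F_t$ increases by at least $\eta b^2/2$ per step while $F_t>0$, and
\begin{equation}\label{eq:rate}
F_{t+s}\le\frac{2}{b^2\eta s}\qquad(t\in I_{J'},\ s\ge1).
\end{equation}

\subsection{Growth of an aligned unit}

The next lemma bounds how long an aligned unit can stay small under a nearly constant potential.

\begin{lemma}\label{lem:grow}
There is $\eps_1\in(0,1)$, depending only on $\kappa,H,p$, with the following property. Let $g\ne0$ be a form of degree $H$ on $E$. Let $v_0,\dots,v_n\in E$ satisfy $v_0\ne0$ and $g(v_0)\ge\frac\kappa2\|g\|\,|v_0|^H$. Suppose that, for every $t<n$ with $|v_t|\ge|v_0|$,
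\[
\eta\|g\|\,|v_t|^{H-2}\le\eps_1,\qquad|v_{t+1}-v_t-\eta\nabla g(v_t)|\le\eps_1\eta\|g\|\,|v_t|^{H-1}.
\]
Then $n\eta\|g\|\le2/(\kappa|v_0|^{H-2})$.
\end{lemma}

\begin{proof}
Absorbing $\|g\|$ into $\eta$, we may assume $\|g\|=1$. Write $\nabla^\circ g$ for the gradient of $g$ along the unit sphere. By Sard's theorem, some $\lambda\in[\kappa/4,\kappa/2]$ is not a critical value of $g$ on the sphere. Hence there is $\zeta\in(0,1]$ such that
\begin{equation}\label{eq:band}
|z|=1\ \text{ and }\ |g(z)-\lambda|\le\zeta\quad\Longrightarrow\quad|\nabla^\circ g(z)|\ge\zeta .
\end{equation}
The same $\lambda$ works with $\zeta/2$ for all forms near $g$. The forms of norm one make up a compact set. So one $\zeta=\zeta(\kappa,H,p)$ works for all of them, with $\lambda$ depending on $g$.

Put $z_t=v_t/|v_t|$ and $\tau_t=\eta|v_t|^{H-2}$. We show by induction that $|v_t|\ge|v_0|$ and $g(z_t)\ge\lambda$. Both hold at $t=0$. If they hold at $t<n$, then
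\[
v_{t+1}=|v_t|\big(z_t+\tau_t(\nabla g(z_t)+e_t)\big),\qquad|e_t|\le\eps_1,\quad\tau_t\le\eps_1 .
\]
By (F4), $|\nabla g(z_t)+e_t|\le H+1$. For $\eps_1\le1/(2H+2)$, Taylor's formula for $x\mapsto g(x/|x|)$ gives
\[
g(z_{t+1})\ge g(z_t)+\tau_t\big(|\nabla^\circ g(z_t)|^2-M\eps_1\big),
\]
where $M$ depends only on $H$ and $p$. Choose $\eps_1\le\min(\zeta^2/M,\kappa/2)$ as well. If $g(z_t)\le\lambda+\zeta$, the value does not decrease, by \eqref{eq:band}. Otherwise it decreases by at most $\zeta$. In both cases $g(z_{t+1})\ge\lambda$. By Euler's identity and $H\ge4$,
\[
|v_{t+1}|\ge\ip{v_{t+1}}{z_t}\ge|v_t|\big(1+\tau_t(H\kappa/4-\eps_1)\big)\ge|v_t|(1+\kappa\tau_t/2).
\]
This completes the induction.

For $0\le x\le\frac12$ we have $(1+x)^{2-H}\le(1+x)^{-2}\le1-x$. Thus $|v_{t+1}|^{2-H}\le|v_t|^{2-H}-\kappa\eta/2$. Summing over $t<n$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

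\paragraph{Step 1: the width.} Define, independently of $m$,
\[
\beta=\frac{\kappa}{8H},\qquad\Gamma=1+\frac{(H+1)4^{H-1}}{\kappa\beta},\qquad s_i=\Big(\frac{\beta}{2^{H-1}\Gamma^{i-1}}\Big)^{1/(H-2)}\quad(i\in[J]).
\]
We need the initialization to cover all directions at all these scales:
\begin{equation}\label{eq:cover}
\text{for every $i\in[J]$ and every unit vector $z\in E$, some $j$ has }|u_j(0)-\alpha s_iz|\le\beta\alpha s_i .
\end{equation}
The vectors $u_j(0)/\alpha$ are independent standard Gaussians in $E$. Take a $\beta/2$-net of the unit sphere with at most $(5/\beta)^p$ points. For a net point $z$, the ball of radius $\beta s_i/2$ about $s_iz$ lies within distance $2$ of the origin and contains a cube of side $\beta s_J/\sqrt p$. Its Gaussian measure is therefore at least
\[
\pi_0=e^{-2}\big(\beta s_J/\sqrt{2\pi p}\big)^p .
\]
By a union bound, \eqref{eq:cover} fails with probability at most $J(5/\beta)^pe^{-m\pi_0}$. This is at most $\delta/2$ when $m\ge m_0\log(2/\delta)$, where
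\[
m_0=\pi_0^{-1}\big(1+2\log(J(5/\beta)^p)\big).
\]
For a signed unit, $\kappa=1/3$. Then $\log m_0=O(pJ+p\log p)$, with a constant depending only on $H$. By \eqref{eq:J}, this gives the stated bound on $m_0$.

Now fix $m$. Since $\alpha\le\alpha_0/d$, we have $\E\rho^2=\alpha^2m(qd+k)\le m(q+k)\alpha_0\alpha$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:rho}
\rho^2\le2m(q+k)\alpha_0\alpha/\delta .
\end{equation}
We assume \eqref{eq:cover} and \eqref{eq:rho}. The rest of the proof is deterministic.

\paragraph{Step 2: the remaining constants.} On bounded subsets of $E^m$, the map $\Theta\mapsto g_\Theta$ is bounded and Lipschitz for the norm $\|\cdot\|$. Let $C_2$ bound both its size and its Lipschitz constant on a ball containing the projection of $\K$. Choose $\eps>0$ with
\[
HC_2\eps\le\eps_1c_0/2,\qquad C_2(3\eps)^{H-2}\le\eps_1 .
\]
Let $\rho_0$ and $C_1$ be given by Theorem~\ref{thm:plateau} for this $\eps$. Put $\underline s=\alpha s_J/2$. By \eqref{eq:rho}, we can choose $\alpha_0\le1$, independently of $d$ and $\eta$, so that
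\[
\rho\le\rho_0,\qquad\rho^2\le\underline s,\qquad2^{H-2}C_0\,\rho^2/\underline s\le\eps_1c_0/2,\qquad2\alpha\le\eps,\qquad\alpha^{H-2}C_1C_3\le1,
\]
where $C_3=HC_2+c_0$.

Let $I_i$ and $\Theta^{(i)}$ be as in Theorem~\ref{thm:plateau}, and write $g_i=g_{\Theta^{(i)}}$. Call $I_i$ \emph{positive} if $F(\Theta^{(i)})>0$. Consider a unit and a time with $|u_j(t)|\ge\underline s$. The right side of \eqref{eq:par} is then at most $\frac12\eta\eps_1c_0|u_j(t)|^{H-1}$. By (F4),
\begin{equation}\label{eq:speed}
|u_j(t+1)-u_j(t)|\le\eta C_3|u_j(t)|^{H-1}.
\end{equation}
If moreover $t$ lies in a positive interval $I_i$, then $\|g_{\bar\Theta_t}-g_i\|\le C_2\eps$ and $\|g_i\|\ge c_0$. Applying (F4) to $g_{\bar\Theta_t}-g_i$ gives
\begin{equation}\label{eq:track}
|u_j(t+1)-u_j(t)-\eta\nabla g_i(u_j(t))|\le\eps_1\eta\|g_i\|\,|u_j(t)|^{H-1}.
\end{equation}

\paragraph{Step 3: a clock for the small units.} Set $\gamma_t=(H+1)\|g_i\|$ if $t$ lies in a positive interval $I_i$, and $\gamma_t=C_3$ otherwise. By \eqref{eq:speed}, \eqref{eq:track} and (F4),
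\begin{equation}\label{eq:clock}
|u_j(t+1)-u_j(t)|\le\eta\gamma_t|u_j(t)|^{H-1}\qquad\text{whenever }|u_j(t)|\ge\underline s .
\end{equation}
For a set $I$ of times, define $\mathcal A(I)=\alpha^{H-2}\eta\sum_{t\in I}\gamma_t$. The times outside all the intervals contribute at most $\alpha^{H-2}C_1C_3\le1$ in total. We claim that every positive interval is finite and satisfies
\begin{equation}\label{eq:claim}
\mathcal A(I_i)\le(\Gamma-1)\Gamma^{i-1}.
\end{equation}

\paragraph{Step 4: proof of the claim.} We use induction on $i$. Let $I_i$ be positive, with first element $t_i$. All earlier intervals are positive, by Theorem~\ref{thm:plateau}(iii). The induction hypothesis therefore gives
\[
\mathcal A(\{0,\dots,t_i-1\})\le1+\sum_{l<i}(\Gamma-1)\Gamma^{l-1}=\Gamma^{i-1}.
\]
Let $z$ maximize $g_i$ on the unit sphere of $E$. Take the unit $j$ that \eqref{eq:cover} provides for $i$ and $z$. Since \eqref{eq:cover} holds for all $z$ at once, it does not matter that $z$ depends on the trajectory.

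We first show that this unit is still near its starting point:
\begin{equation}\label{eq:fresh}
|u_j(t)-\alpha s_iz|\le2\beta\alpha s_i\qquad\text{for all }t\le t_i .
\end{equation}
Suppose that \eqref{eq:fresh} holds at all times before $t$. At those times, $\underline s\le\alpha s_i/2\le|u_j|\le2\alpha s_i$. By \eqref{eq:clock} and the definition of $s_i$,
\[
|u_j(t)-u_j(0)|\le(2\alpha s_i)^{H-1}\alpha^{2-H}\,\Gamma^{i-1}=\beta\alpha s_i .
\]
Together with \eqref{eq:cover}, this proves \eqref{eq:fresh} at time $t$.

Put $v_t=u_j(t_i+t)$. By \eqref{eq:fresh}, $|v_0|\ge\alpha s_i/2\ge\underline s$, and $v_0/|v_0|$ is within $4\beta$ of $z$. Lemma~\ref{lem:levels} and (F4) give
\[
g_i(v_0/|v_0|)\ge(\kappa-4\beta H)\|g_i\|=\tfrac\kappa2\|g_i\| .
\]
Throughout $I_i$, Theorem~\ref{thm:plateau}(ii) gives $|u_j|\le|v_0|+2\eps\le3\eps$. Hence $\eta\|g_i\|\,|u_j|^{H-2}\le\eps_1$ on $I_i$. In view of \eqref{eq:track}, Lemma~\ref{lem:grow} applies for every integer $n\le|I_i|$. So $I_i$ is finite, and
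\[
\mathcal A(I_i)=\alpha^{H-2}(H+1)\,\eta\|g_i\|\,|I_i|\le\frac{2(H+1)}{\kappa(s_i/2)^{H-2}}=\frac{(H+1)4^{H-1}}{\kappa\beta}\,\Gamma^{i-1}.
\]
This is \eqref{eq:claim}.

\paragraph{Step 5: conclusion.} The last interval is infinite, so it is not positive. By Theorem~\ref{thm:plateau}(iv), the iterates converge to a point with $F=0$. By \eqref{eq:claim} and $\|g_i\|\ge c_0$, the last interval starts no later than
\[
\frac{C_1}{\eta}+\frac{\Gamma^J}{c_0\,\eta\,\alpha^{H-2}} .
\]
The stated rate now follows from \eqref{eq:rate}. \qed

\subsection{Proof of Corollary~\ref{cor:plain}}

Let $P$ be the projection on $U$, viewed as a tensor of order two. Then $\sum_i|a_i|^N=\ip{T}{P^{\otimes N/2}}\le r^{N/4}$. So we may take $\nu=r^{N/4}$ and $B=3\nu$. For the tied unit, $S=f$. On $\K$ we therefore have $\sqrt Q=|f|\le1+\sqrt2<B$, and the guard and its gradient vanish. The iterates \eqref{eq:gd} stay in $\K$, so they coincide with those of plain gradient descent. Theorem~\ref{thm:main} gives the first assertion.

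For the second, assume $\eps\le1$. At a critical point in $E^m\cap\K$ we have $\|g_\Theta\|\le|R|$. If $|R|>\eps$, then \eqref{eq:pos} gives $\max g_\Theta\ge|R|^2/\nu$. So Lemma~\ref{lem:levels} holds at such points with $\kappa=\eps/\nu$ and $c_0=\eps^2/\nu$. Repeat the proof of Theorem~\ref{thm:main}, now calling an interval positive if its level exceeds $\eps^2/2$. The resulting $m_0$ depends only on $r,N,\eps$, and the last level is at most $\eps^2/2$. Theorem~\ref{thm:plateau}(iv) finishes the proof. \qed

\section{Proof of extrapolation}\label{app:extra}

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
By independence, $x_1\otimes\dots\otimes x_N$ has identity second moment. So $\E(T(x)-f(x))^2=|T-f|^2$, and the training objective is $F$. By Cauchy--Schwarz,
\[
|f(x)-T(x)|\le\sqrt{2F}\,\prod_n|x_n|\qquad\text{for every }x .
\]
The first claim follows from Theorem~\ref{thm:main}.

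The tensors of the linearized network lie in the span of $f$ and its partial derivatives at $\Theta_0$. This space has dimension at most $m(Nd+L)+1$ and does not depend on $T$. The $d(d-1)\cdots(d-N+1)$ possible targets are orthonormal. The squared norms of their projections on this space therefore sum to at most its dimension. Averaging over the targets gives the lower bound.
\end{proof}

\section{Proof of the spectral result}\label{app:spec}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We use the Hermite isometry \cite{janson}: for symmetric tensors, $\E\,A[x]A'[x]$ equals $\ip A{A'}$ if their orders agree, and zero otherwise. Let $U$ be the row space of $O$. The Hermite expansion of $h$ gives
\[
h(Ox)=T_0+\sum_{n=1}^NT_n[x],
\]
where each $T_n\in U^{\otimes n}$ is symmetric, has norm at most one, and is determined by $h$ up to isometry. The population loss equals
\[
\tfrac12(T_0-b_0)^2+\sum_{n=1}^N\tfrac12|T_n-f^{(n)}|^2 .
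\]
Gradient descent thus runs separately on the bias and on each block. The bias converges to $T_0$, since $\eta\le1$. Block $n$ is an instance of \eqref{eq:gd} with a signed unit and $B_n=2\nu$. Apply Theorem~\ref{thm:main} to each block with failure probability $\delta/N$. Take $m$ to be the largest of the required widths, which depends only on $r,N,\delta$. Then take the smallest of the resulting values of $\eta_0$ and $\alpha_0$. A union bound completes the proof.
\end{proof}

\section{Limitations}\label{app:lim}

Our width bound is far too large to be of practical use, and it does not answer the quantitative question of \cite{asv26} about subquadratic overparameterization. The constants $\alpha_0$ and $C$ come from compactness and depend on the target.

We do not prove convergence for signed units without the guard. Intermediate plateaus can then lie at infinity, where our length estimate does not apply.

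Finally, we use exact population gradients, isotropic inputs and polynomial units. The ReLU PNN of \cite{wu}, finite-sample training, and single Gaussian inputs without Wick ordering are not covered. The work is theoretical and reports no experiments.

\end{document}
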